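# Minimax Tracking of Moving Frequency Bands in Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of data-driven frequency band analysis concerns band edges that stay fixed throughout a recording. We study edges that move. The data are $T$ curves from a time-varying Cramér representation with sub-Gaussian innovations. The power spectrum jumps by at least a fixed amount across edges of Hölder smoothness $\beta\ge1$. Between edges, the transfer function is smooth in frequency and has small local oscillation in time. If all bands have width at least $\delta\ge CT^{-1/2}\log T$, we prove that the minimax rate for estimating the edges uniformly in time is
$$\Big(\frac{\log T}{T}\Big)^{\beta/(\beta+1)}+\frac1{T\delta}.$$
For fixed $\delta$ and $\beta>1$ this is polynomially smaller than the $T^{-1/2}$ resolution of a spectrogram. The second term is an uncertainty relation between accuracy and band width: two Gaussian models whose edges differ by this order can have exactly the same distribution. A polynomial-time scan recovers the number of bands and attains the rate. It needs upper bounds on $\beta$ and on the scale of the process and a lower bound on the jumps, but not $\beta$ or $\delta$ themselves. Its guarantee holds simultaneously on all subsets of the functional domain, and extends to time-warped stationary Gaussian processes.

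*MSC 2020:* 62M15, 62G20. *Keywords:* frequency band estimation, functional time series, locally stationary, minimax rate, uncertainty principle.

## 1. Introduction

Many recordings, electroencephalograms (EEG) among them, are naturally viewed as time series of curves. Their power spectra are operators indexed by time and frequency, and in practice they are summarized over a few frequency bands. Since conventional bands need not suit a given subject, it is desirable to estimate the bands from the data. Bruce, Tang, Hall and Krafty [5] did so for scalar nonstationary series, Bagchi and Bruce [2] for functional series, and Sundararajan and Bruce [21] for multivariate series. Jumps of a stationary spectrum were studied earlier in [14, 22].

In all this work a band edge is a single number. Yet the rhythms that bands describe can drift during a recording [3]. Bagchi and Bruce [2, Section 5] ask for band estimation that is localized in time and in the functional domain, without segments or subsets fixed in advance, and they point to the cost of the search as an obstacle.

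There is also a statistical obstacle. A periodogram on a block of length $N$ resolves frequencies to about $1/N$, and during the block an edge travels about $N/T$. The best compromise is $T^{-1/2}$. This familiar heuristic suggests that the time-frequency uncertainty principle limits how well a moving edge can be located, however smooth it is.

We determine the actual limit. Put
$$\epsilon_T=(\log T/T)^{\beta/(\beta+1)}.$$
Under the conditions of Section 2, with $\beta$-Hölder edges, jumps bounded below and band widths at least $\delta\ge CT^{-1/2}\log T$, the minimax rate in the Cramér model is $\epsilon_T+1/(T\delta)$. The first term is the rate for a boundary in an image with $T$ independent, randomly placed pixels [13]. Thus the uncertainty principle costs nothing for wide bands. For example, edges with $\beta=2$ can be tracked to within $(\log T/T)^{2/3}$. The principle reappears as a lower bound of order $1/T$ on the product of error and band width.

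The gain comes from long lags. A spectral jump produces covariances of size $1/h$ at lag $h$. Their phases still encode the edge when $h\gg T^{1/2}$, although they no longer resemble those of a stationary process. We demodulate lagged products along polynomial curves and double the lag range repeatedly, examining a bounded number of candidates each time. Two facts drive the analysis. A moving edge generates two different phases, and these cannot cancel. Also, the noise is controlled without logarithmic loss or dependence on dimension, because a filter with moving edges is dominated by Carleson's maximal operator. Long lags are necessary: if the data are replaced by independent blocks of length $T^{1/2}$, no estimator attains $\epsilon_T$ when $\beta>1$.

The closest boundary recovery result that we know is due to Romero and Speckbacher [20]. From logarithmically many realizations of filtered noise, they recover a time-frequency mask up to a strip whose width is that of a time-frequency cell, which is $T^{-1/2}$ in our units. Their filter smooths the mask with a window, so their model differs from ours. An algorithm for following one band is proposed in [23]. Adaptive estimation of time-varying spectra is treated in [19, 26], breaks in time in [8], and time warping in [9, 17]. Polynomial demodulation is an established tool for chirp signals [6, 12], and our adaptation argument is related to Lepskii's method [16]. We know of no earlier minimax result for moving band edges.

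Section 2 describes the models. Section 3 gives the statistic, the algorithm and the upper bound, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Moving Bands in the Frequency Domain

### 2.1. Notation

Let $\mathbb H=L^2([0,1],\mathbb R)$, complexified when needed, with orthonormal basis $(\psi_k)$. Hilbert–Schmidt operators are identified with their kernels. For a kernel $K$, we write $\|K\|$ for its $L^2$ norm, $K^*$ for its adjoint and $\bar K$ for its complex conjugate. For measurable $D\subset[0,1]$, $\|K\|_D$ is the $L^2$ norm over $D\times D$. We put $(x\otimes y)(\tau,\sigma)=x(\tau)y(\sigma)$ and $e(x)=\exp(2\pi ix)$. The observations $X_1,\dots,X_T\in\mathbb H$ are centered, with $\Gamma(s,s')=\mathbb E\,X_s\otimes X_{s'}$.

With $k=\lceil\beta\rceil-1$, the class $\mathcal H(\beta,R)$ consists of the functions whose derivatives of orders $1,\dots,k$ are bounded by $R$ and whose $k$th derivative is $(\beta-k)$-Hölder with constant $R$.

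Three constants are known to the statistician: an integer $m\ge1$, a scale bound $V\ge6$ and a jump size $0<\kappa\le1/2$. The parameters $\beta\in[1,m+1]$, $R\ge3$ and $\delta\in(0,1/10]$ are unknown, and $\delta$ may depend on $T$.

### 2.2. Power Spectra with Moving Edges

Our main model is the time-varying Cramér representation of Dahlhaus [10], in a functional form like that of [25].

**Model I.** Let $\varepsilon_s=\sum_k\xi_{s,k}\psi_k$ be a formal sum, where the $\xi_{s,k}$ are independent with mean 0, variance 1 and $\mathbb E\exp(\xi_{s,k}^2/V^2)\le2$. Let
$$X_t=\sum_{s\in\mathbb Z}\Big(\int_{-1/2}^{1/2}A_{t,T}(\omega)\,e(\omega(t-s))\,d\omega\Big)\varepsilon_s,\qquad \sup_{t,\omega}\|A_{t,T}(\omega)-A(t/T,\omega)\|\le V/T .$$
Both transfer functions take conjugate values at $\omega$ and $-\omega$. For each $u$, the supremum norm of $A(u,\cdot)$ plus its total variation, both measured in $\|\cdot\|$, is at most $V$. The power spectrum is $f(u,\omega)=A(u,\omega)A(u,\omega)^*$.

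A power spectrum does not determine the covariances at long lags. To show that the method is not tied to one convention, we also treat a stationary process running on a variable clock [9].

**Model II.** Let $X_t=Y(T\theta(t/T))+W_t$. Here $\theta\in C^1[0,1]$ with $1/V\le\theta'\le V$, and $Y$ is a stationary Gaussian process in $\mathbb H$ with $\mathbb E\,Y(x)\otimes Y(0)=\int g(\lambda)e(\lambda x)\,d\lambda$. We require $\operatorname{tr}g\le V$, and $g(\lambda)=0$ when $|\lambda|\sup\theta'>1/2$. The $W_t$ are i.i.d. Gaussian, independent of $Y$, with $\mathbb E\|W_t\|^2\le V$. The power spectrum is $f(u,\omega)=g(\omega/\theta'(u))/\theta'(u)+\mathbb E\,W_1\otimes W_1$.

The band structure is assumed only locally. Below, $\eta_0=\eta_0(m,V,\kappa)>0$ is the constant in (3.3).

**Definition 2.1.** A model is *$(\beta,R,\delta)$-banded at $u_0$* if the following holds on $U=[u_0-1/R,u_0+1/R]\cap[0,1]$. For some $1\le p\le R$ there are *edges* $\phi_1,\dots,\phi_{p-1}\in\mathcal H(\beta,R)$ such that $\phi_j-\phi_{j-1}\ge\delta$ for $1\le j\le p$, where $\phi_0=0$ and $\phi_p=1/2$. In addition:

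- In Model I, $A(u,\omega)=A_j(u,\omega)$ for $\phi_{j-1}(u)<\omega<\phi_j(u)$. Each $A_j(u,\cdot)$ is $C^2$ on $[0,1/2]$, with derivatives of orders $0,1,2$ bounded by $R$. The kernels $A_1(u,0)$ and $A_p(u,1/2)$ are real, and
$$\sum_{j=1}^p o_j\le\eta_0,\qquad o_j=\sup_{u,v\in U}\sup_\omega\|A_j(u,\omega)-A_j(v,\omega)\|.\tag{2.1}$$
- In Model II, $\theta'\in\mathcal H(\beta,R)$ and $\phi_j=\lambda_j\theta'$ for constants $\lambda_j$. Away from the points $\pm\lambda_j$, the function $g$ is $C^2$ on $\mathbb R$, with first and second derivatives bounded by $R$.

The *jump* at edge $j$ is $\Delta_j=f(u_0,\phi_j(u_0)-)-f(u_0,\phi_j(u_0)+)$.

**Remark 2.1.** Any fixed continuous functions $A_j$ satisfy (2.1) once $R$ is large. The partition points of [2] are time-constant jumps of the demeaned spectrum, and each is a jump of $f(u,\cdot)$ at some times $u$. We cannot use the summable cumulant conditions of [2], because summable covariances make the spectrum continuous in frequency.

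## 3. Empirical Analysis of Moving Bands

### 3.1. The Proposed Statistic

For a real polynomial $P$ of degree at most $m$, regarded as a candidate edge in unscaled time, define three phases
$$\Phi_1^P(s,h)=hP(s),\qquad\Phi_2^P(s,h)=hP(s-h),\qquad\Phi_3^P(s,h)=\int_{s-h}^sP(x)\,dx .$$
The first two appear in the covariances of Model I, and the third in those of Model II.

Let $\ell=\lceil M\log T\rceil$, where $M$ is a constant. Let $L_0$ be the largest power of two not exceeding $T^{1/2}/\log T$. A *scale* is a power of two $L\ge L_0$ with $2mL\ell\le T$. Given a time $t$ and a scale $L$, put
$$n=L\ell,\qquad J_L=[t-2mn,\,t+2mn].$$
Take the first $2mn$ integers of $J_L\cap[1,T]$ and cut them into $m$ consecutive blocks of length $2n$. Let $I_b$ be the second half of block $b$. We write $\operatorname{Av}_b$ for the average over $s\in I_b$ and $h\in\{1,\dots,L\}$. For such $(s,h)$, the time $s-h$ also lies in block $b$. Define
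$$S_{b,\nu}(P)=\operatorname{Av}_b\big[\,2\pi ih\;e(-\Phi^P_\nu(s,h))\,X_s\otimes X_{s-h}\big],\tag{3.1}$$
$$Q_{L,D}(P)=\max_{b\le m,\ \nu\le3}\|S_{b,\nu}(P)\|_D.\tag{3.2}$$

### 3.2. An Iterative Algorithm

Let $c_1\le1\le C_1$ be the constants of Lemma A.5, which depend only on $m$. Set
$$B=2V^2,\quad\rho=\frac{c_1\kappa^2}{16B},\quad\eta_0=\frac{\rho}{200V},\quad C_0=\Big(\frac{4C_1B}\rho\Big)^{2m+2},\quad r_0=2\cdot4^mC_0.\tag{3.3}$$
Consider the polynomials of degree at most $m$ with supremum norm at most $r_0$ on $[-1,1]$. Let $\mathcal N$ be a finite subset of this ball that is $\rho/(16\pi B)$-dense in it. The constant $M=M(m,V,\kappa)\ge1$ is fixed in Section A.4.

> **Algorithm 1.** *Input:* a time $t$ and a set $D\subset[0,1]$.
>
> 1. **Scan.** Mark each $\omega\in(64L_0)^{-1}\mathbb Z\cap[0,1/2]$ for which the constant polynomial $\omega$ has $Q_{L_0,D}(\omega)\ge\kappa/2$. Keep a maximal set of marked points that are more than $2C_0/L_0$ apart.
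> 2. **Refine.** For each kept point $\omega$, put $\hat P_{L_0}=\omega$. For the successive scales $L=2L_0,4L_0,\dots$, let $\hat P_L$ maximize $Q_{L,D}$ over the polynomials
> $$x\mapsto\hat P_{L/2}(x)+\frac1L\,\varpi\Big(\frac{x-t}{2mL\ell}\Big),\qquad\varpi\in\mathcal N .$$
> 3. **Report** $\hat P_L(t)$ at the largest scale, for each kept point.

No stopping rule is needed. The corrections decrease geometrically, so scales that are too large for the true smoothness cannot spoil the order of accuracy already reached. For curves stored on $d$ grid points, a run takes $O(T^2d+Td^2)$ operations for the scan and for each reported edge. The exponent of $T$ does not depend on $m$.

### 3.3. Asymptotic Properties

**Theorem 3.1.** *There are $C$ and $T_0$, depending only on $(m,V,\kappa,\beta,R)$, with the following property. Let $T\ge T_0$ and $\delta\ge CT^{-1/2}\log T$, and let the data follow Model I or Model II. With probability at least $1-1/T$, the following statements hold simultaneously for all measurable $D\subset[0,1]$ and all $t$ such that the model is $(\beta,R,\delta)$-banded at $t/T$.*

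*(i) The reported points correspond one-to-one to a set of edges. This set contains every $j$ with $\|\Delta_j\|_D\ge\kappa$ and no $j$ with $\|\Delta_j\|_D<\kappa/4$.*

*(ii) The point $\hat\phi_j$ corresponding to edge $j$ satisfies*
$$|\hat\phi_j-\phi_j(t/T)|\le C\Big(\epsilon_T+\frac1{T\delta}\Big).$$

**Remark 3.1.** Neither the algorithm nor the event in the theorem depends on $(\beta,R,\delta)$. The smoothness, widths and number of bands may therefore differ between parts of the recording, and the bound applies with their local values. The time $t$ and the region $D$ may be chosen after seeing the data.

## 4. Lower Bounds and the Minimax Rate

Let $\mathcal C^{\rm I}$ and $\mathcal C^{\rm II}$ consist of the models of type I and II that are $(\beta,R,\delta)$-banded at every $u\in[0,1]$, with all jumps of norm at least $\kappa$. Let $\Omega(u)$ be the set of edges at time $u$. Let $d_H$ be the Hausdorff distance truncated at 1, with $d_H(\emptyset,\emptyset)=0$. The minimax risk over a class $\mathcal C$ is
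$$\mathcal R(\mathcal C)=\inf_{\hat\Omega}\sup_{\mathcal C}\ \mathbb E\max_{1\le t\le T}d_H\big(\hat\Omega(t),\Omega(t/T)\big).$$
In this section $c,C>0$ depend only on $(m,V,\kappa,\beta,R)$.

The first result is an exact form of the uncertainty principle for moving bands.

**Theorem 4.1.** *For $1/T\le\delta\le1/10$, the class $\mathcal C^{\rm I}$ contains two Gaussian models under which $(X_1,\dots,X_T)$ has the same distribution, and whose edges are straight lines differing by the shift $c/(T\delta)$.*

In particular, below a width of order $T^{-1/2}$, the same distribution can arise from two moving bands that never overlap. The width condition of Theorem 3.1 is within a logarithmic factor of this limit.

**Theorem 4.2.** *For all large $T$ and $CT^{-1/2}\log T\le\delta\le1/10$,*
$$c\Big(\epsilon_T+\frac1{T\delta}\Big)\le\mathcal R(\mathcal C^{\rm I})\le C\Big(\epsilon_T+\frac1{T\delta}\Big),\qquad c\,\epsilon_T\le\mathcal R(\mathcal C^{\rm II})\le C\Big(\epsilon_T+\frac1{T\delta}\Big).$$
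*Algorithm 1 with $D=[0,1]$ attains both upper bounds.*

The construction behind Theorem 4.1 uses the small fluctuations that (2.1) permits. The next result shows that the critical width does not depend on them. It also measures what is lost by discarding the dependence between blocks.

**Proposition 4.3.** *Let $T$ be large and $T^{-1/2}\le\delta\le1/10$.*

*(i) Over the models in $\mathcal C^{\rm I}$ whose $A_j$ are constant, the minimax risk is at least $c\,\epsilon_T\max\{1,(T\delta\epsilon_T)^{-\beta/(2\beta+1)}\}$.*

*(ii) Suppose the data are cut into consecutive blocks of length at most $N\le T$, and these are replaced by independent blocks with the same marginal distributions. Then the minimax risk over $\mathcal C^{\rm I}$ is at least $c\,(\log T/(TN))^{\beta/(2\beta+1)}$.*

Hence, in Model I and in the range of Theorem 4.2, the rate $\epsilon_T$ is attainable exactly when $T\delta\epsilon_T$ is bounded away from zero. This remains true for constant $A_j$. For the block length $N=T^{1/2}$ recommended in [2], the exponent of $1/T$ in (ii) is $3\beta/(4\beta+2)$, which is smaller than $\beta/(\beta+1)$ for every $\beta>1$.

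## 5. Discussion

The results separate resolving a band from locating its edges. The scale $T^{-1/2}$ limits how narrow a moving band can be. It does not limit the accuracy with which the edges of a wider band can be found.

Several restrictions remain. The guarantee applies where edges are sharp and locally separated, so it does not cover crossings. Localization in the functional domain identifies the edges visible in each region, but does not cover an edge whose frequency varies continuously across that domain. When $T\delta\epsilon_T\to0$, we have not determined the exact rate for constant $A_j$ or for Model II. Finally, the constants in (3.3) are very conservative. We make no claim about finite-sample performance, for which the algorithm would need to be calibrated.

## Appendix: Technical Details

### A.1. Bounds for the Noise

In this subsection $C_V$ denotes constants depending only on $V$.

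**Lemma A.1.** *In both models, for all $x_t\in\mathbb R$ and $y_t\in\mathbb H$,*
$$\mathbb E\Big\|\sum_tx_tX_t\Big\|^2\le C_V\sum_tx_t^2,\qquad\mathbb E\Big(\sum_t\langle y_t,X_t\rangle\Big)^2\le C_V\sum_t\|y_t\|^2.\tag{A.1}$$

*Proof.* For square integrable $G$ on $[-1/2,1/2]$, let
$$\mathcal SG(x)=\sup_{|\lambda|\le1/2}\Big\|\int_{-1/2}^\lambda G(\omega)e(\omega x)\,d\omega\Big\|.$$
For scalar $G$, the Carleson–Hunt theorem [7] states that $\int_{\mathbb R}(\mathcal SG)^2\le C\int|G|^2$. Take a Schwartz function $k$ whose Fourier transform equals 1 on $[-1/2,1/2]$. Convolution with $k$ leaves each partial integral unchanged. Therefore $\mathcal SG(t)^2\le\|k\|_1\int\mathcal SG(x)^2|k(t-x)|\,dx$, and summation gives
$$\sum_{t\in\mathbb Z}\mathcal SG(t)^2\le C\int\|G\|^2 .$$
Summing over coordinates extends this to $G$ with values in a separable Hilbert space.

Consider Model I. Replacing $A_{t,T}$ by $A_t=A(t/T,\cdot)$ changes the data by terms whose expected squared norms sum to at most $V^2/T$. By Cauchy–Schwarz we may make this replacement. By Parseval's identity the left sides of (A.1) are then
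$$\int\Big\|\sum_tx_te(\omega t)A_t(\omega)\Big\|^2d\omega\quad\text{and}\quad\int\Big\|\sum_te(-\omega t)A_t(\omega)^*y_t\Big\|^2d\omega .$$
By duality it suffices to bound the two maps
$$G\mapsto\Big(\int\langle G(\omega),A_t(\omega)\rangle e(-\omega t)\,d\omega\Big)_t,\qquad G\mapsto\Big(\int A_t(\omega)G(\omega)e(\omega t)\,d\omega\Big)_t$$
from $L^2$ to $\ell^2$. Here $G$ is kernel-valued in the first map and $\mathbb H$-valued in the second. Integration by parts bounds the $t$th entries by $V\mathcal SG(-t)$ and $V\mathcal SG(t)$, respectively. This proves the claim for Model I.

In Model II the points $T\theta(t/T)$ are at least $1/V$ apart, and $g$ vanishes outside $[-V/2,V/2]$. The Montgomery–Vaughan inequality [18] gives
$$\int_{-V/2}^{V/2}\Big\|\sum_ty_te(\lambda T\theta(t/T))\Big\|^2d\lambda\le2V\sum_t\|y_t\|^2$$
for scalars, and hence for vectors. Since $\|g\|_{\rm op}\le\operatorname{tr}g\le V$, both bounds follow for the warped process. They are immediate for $W_t$. ∎

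The next lemma is a Hanson–Wright inequality. The reduction to Gaussian variables is standard; see [1]. We write $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$.

**Lemma A.2.** *Let $\mathsf M$ be a real $T\times T$ matrix and $Z=\sum_{s,s'}\mathsf M_{ss'}X_s\otimes X_{s'}$. For $r\ge2$,*
$$\|Z-\mathbb EZ\|_r\le C_V\big(\sqrt r\,\|\mathsf M\|_F+r\|\mathsf M\|_{\rm op}\big).$$

*Proof.* In both models $X_t=\sum_k\xi_kx_{t,k}$, with deterministic $x_{t,k}\in\mathbb H$ and independent standardized sub-Gaussian $\xi_k$. Truncating the sum preserves (A.1), so by Fatou's lemma we may assume it is finite. With $b_{kl}=\sum_{s,s'}\mathsf M_{ss'}x_{s,k}\otimes x_{s',l}$,
$$Z-\mathbb EZ=\sum_{k\ne l}\xi_k\xi_lb_{kl}+\sum_k(\xi_k^2-1)b_{kk}.$$
Let $\gamma_k,\gamma_k'$ be independent standard normal variables and $Z'=\sum_{k,l}\gamma_k\gamma_l'b_{kl}$.

Decoupling [27, Section 6.1] bounds the $r$-norm of the first sum by $4\|\sum_{k,l}\xi_k\xi'_lb_{kl}\|_r$, where $\xi'$ is an independent copy of $\xi$. Up to constants, the tails of $\xi_k$ are dominated by those of $\gamma_k$, and the tails of $\xi_k^2-1$ by those of $\gamma_k\gamma_k'$. Symmetrization and the comparison principle [15, Lemma 4.6] therefore bound the two sums by $C_V\|Z'\|_r$ and $C_V\|\sum_k\gamma_k\gamma_k'b_{kk}\|_r$. The last norm is at most $\|Z'\|_r$, as one sees by multiplying the pairs $(\gamma_k,\gamma_k')$ by independent signs and averaging over the signs.

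Now $Z'=\sum_s\tilde X_s\otimes H_s$ with $H_s=\sum_{s'}\mathsf M_{ss'}\tilde X'_{s'}$, where $\tilde X$ and $\tilde X'$ are independent Gaussian processes satisfying (A.1). Given $H\in\mathbb H^T$, the element $Z'$ is Gaussian. The first bound in (A.1), applied to each coordinate of $H$, shows that its conditional second moment is at most $C_V\|H\|^2$. Hence $\|Z'\|_r\le C_V\sqrt r\,\|H\|_r$.

By (A.1), $\mathbb E\|H\|^2\le C_V\|\mathsf M\|_F^2$, and the covariance operator of $H$ has norm at most $C_V\|\mathsf M\|_{\rm op}^2$. Gaussian concentration gives $\|H\|_r\le C_V(\|\mathsf M\|_F+\sqrt r\|\mathsf M\|_{\rm op})$. ∎

### A.2. Polynomial Phases

We use three classical inequalities [4] for a real polynomial $P$ of degree at most $m$ on an interval $J$:

- *Markov:* $\sup_J|P'|\le2m^2|J|^{-1}\sup_J|P|$.
- *Remez:* $\sup_J|P|\le(4|J|/|E|)^m\sup_E|P|$ for measurable $E\subset J$.
- *Chebyshev:* doubling $J$ about its center multiplies $\sup|P|$ by at most $4^m$.

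We also use the Kusmin–Landau inequality [11, Theorem 2.1]. If $q'$ is monotone on an interval and stays at distance at least $\mu$ from $\mathbb Z$, then the sum of $e(q(h))$ over the integers of that interval has modulus at most $C/\mu$.

**Lemma A.3.** *Let $L\ge16m^2$. Let $q$ be a real polynomial of degree at most $m+1$ with $q(0)=0$ and $\lambda:=\sup_{[0,L]}|q'|\le1/2$. There is $C_m\ge1$ such that:*

*(i) for every interval $I\subset[1,L]$, $\ \big|\sum_{h\in I}e(q(h))\big|\le C_mL(L\lambda)^{-1/(m+1)}$;*

*(ii) for every $z\in\mathbb C$, $\ \sum_{h=1}^L|e(q(h))-1|^2\le C_m\sum_{h=1}^L|e(q(h))-z|^2$.*

*Proof.* (i) We may assume $L\lambda\ge1$. Define $\mu\le\lambda$ by $1/\mu=L(L\lambda)^{-1/(m+1)}$. The set $\{|q'|\le\mu\}\cap[0,L]$ consists of at most $m$ intervals. By Remez's inequality its measure is at most $4L(\mu/\lambda)^{1/m}=4/\mu$, so it contains at most $4/\mu+m$ integers. Its complement splits into $O(m)$ intervals on which $q'$ is monotone and $\mu\le|q'|\le1/2$. Apply Kusmin–Landau on each.

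(ii) We may assume $\lambda>0$. The left side is at most $CL\min(1,L\lambda)^2$. By Markov's inequality there is an interval $I\subset[0,L]$ of length $L/(4m^2)$ on which $|q'|\ge\lambda/2$. Let
$$k=\big\lfloor\min\{1/(2\lambda),\,L/(16m^2)\}\big\rfloor\ge1 .$$
At least $L/(16m^2)$ positive integers $h$ satisfy $h,h+k\in I$. For these, $k\lambda/2\le|q(h+k)-q(h)|\le1/2$, so $|e(q(h+k))-e(q(h))|\ge2k\lambda$. By the triangle inequality,
$$4\sum_{h=1}^L|e(q(h))-z|^2\ge\frac L{16m^2}(2k\lambda)^2\ge c_mL\min(1,L\lambda)^2 .\qquad∎$$

### A.3. Covariances at Long Lags

Fix $t$ such that the model is banded at $u_0=t/T$. Let $P_j$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $x\mapsto\phi_j(x/T)$ at $t$. Put
$$L^*=c_*\min(1/\epsilon_T,\,T\delta),$$
and consider only scales $L\le L^*$. With $w=2mn/T$, define
$$\vartheta=w+Lw^\beta+\frac{\log L}L+\frac L{T\delta}+\frac1{L\delta}.$$
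In Sections A.3 and A.4, constants in $O(\cdot)$ depend only on $(m,V,\kappa,\beta,R)$. They do not depend on $c_*$ or on the constant $C$ of Theorem 3.1. We have
$$w\le4mMc_*\Big(\frac{\log T}T\Big)^{1/(\beta+1)},\quad Lw^\beta\le c_*(4mMc_*)^\beta,\quad\frac L{T\delta}\le c_*,\quad\frac1{L\delta}\le\frac2C .$$
Choosing $c_*$ small, then $C$ large, then $T_0$ large, we can make $\vartheta$ smaller than any prescribed constant at all these scales. We do so without further comment. We may also assume that $w\le1/R$, $L_0\le L^*$ and $2mL^*\ell\le T$.

Taylor's formula gives $|P_j(x)-\phi_j(x/T)|\le Rw^\beta$ on $J_L\cap[1,T]$, and $\sup_{J_L}|P_j'|=O(1/T)$. For $P$ of degree at most $m$, write
$$\Lambda_j(P)=L\sup_{J_L}|P-P_j| .$$
Each phase vanishes at $h=0$ and satisfies $\partial_h\Phi_\nu^P(s,0)=P(s)$. For $s\in I_b$ and real $h\in[0,L]$, it also satisfies $|\partial_h\Phi^P_\nu(s,h)-P(s)|\le2L\sup_{J_L}|P'|$. If $\Lambda_j(P)\le2r_0$, Markov's inequality applied to $P-P_j$ therefore gives
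$$|\partial_h\Phi_\nu^P(s,h)-\phi_j(s/T)|=O(1/L+w^\beta+L/T)\le\delta/4.\tag{A.2}$$

We now describe the contribution of one edge. In Model I, let $A^\pm=A(u_0,\phi_j(u_0)\pm)$ and
$$E_j=(A^--A^+)(A^+)^*,\qquad F_j=A^-(A^--A^+)^* .$$
Then $E_j+F_j=\Delta_j=\Delta_j^*$ and $\|E_j\|+\|F_j\|\le B$. Define
$$\Theta_j(x,y)=\begin{cases}E_je(x)+F_je(y),&x\ge y,\\ F_j^*e(x)+E_j^*e(y),&x\le y.\end{cases}$$
Both formulas equal $\Delta_je(x)$ at $x=y$, so $\Theta_j$ is Lipschitz with constant $O(1)$. Put
$$G_j=\Theta_j\big(\Phi_1^{P_j},\Phi_2^{P_j}\big)\ \text{ in Model I},\qquad G_j=\Delta_j\,e\big(\Phi_3^{P_j}\big)\ \text{ in Model II}.$$
In both models $\|G_j\|\le B$ and $\|\Delta_j\|\le B$.

**Lemma A.4.** *For $s\in I_b$ and $1\le h\le L$,*
$$\Big\|2\pi ih\,\Gamma(s,s-h)-\sum_{j=1}^{p-1}(G_j-\bar G_j)(s,h)\Big\|\le12V\eta_0+O(1/h+w+Lw^\beta).$$

*Proof.* Let $u=s/T$ and $v=(s-h)/T$.

*Model I.* With $K(\omega)=A(u,\omega)A(v,\omega)^*$, we have
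$$\Gamma(s,s-h)=\int_{-1/2}^{1/2}K(\omega)e(\omega h)\,d\omega+O(1/T).$$
After multiplication by $h$ the remainder is $O(w)$. Integrate by parts twice on each smooth piece of $K$. The leading boundary terms at $0$ and $\pm1/2$ cancel, because the limits of $K$ there are real. Up to $O(1/h)$, the integral multiplied by $2\pi ih$ thus equals
$$\sum_{0<\omega<1/2}\{K(\omega-)-K(\omega+)\}\,e(\omega h)$$
minus its complex conjugate.

The jumps of $K$ occur at the points $\phi_j(u)$ and $\phi_j(v)$. Since $|\phi_j(u)-\phi_j(v)|\le RL/T<\delta$, pairs with different $j$ do not interlace. If $\phi_j(u)\ge\phi_j(v)$, the jumps at $\omega=\phi_j(u)$ and $\omega=\phi_j(v)$ are, respectively,
$$(A_j-A_{j+1})(u,\omega)\,A_{j+1}(v,\omega)^*\quad\text{and}\quad A_j(u,\omega)\,(A_j-A_{j+1})(v,\omega)^* .$$
They are added if the two points coincide. Each factor has norm at most $V$. Replacing these two jumps by $E_j$ and $F_j$ therefore costs at most $3V(o_j+o_{j+1})+O(w)$.

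If $\phi_j(u)<\phi_j(v)$, the corresponding jumps are
$$(A_j-A_{j+1})(u,\omega)\,A_j(v,\omega)^*\quad\text{and}\quad A_{j+1}(u,\omega)\,(A_j-A_{j+1})(v,\omega)^* .$$
We replace them by $F_j^*$ and $E_j^*$ at the same cost.

In either case the result is $\Theta_j(h\phi_j(u),h\phi_j(v))$, which is within $O(Lw^\beta)$ of $G_j(s,h)$. Summing over $j$ and over the conjugate terms proves the claim.

*Model II.* Put $x=T(\theta(u)-\theta(v))$, so that $x\ge h/V$ and $\Gamma(s,s-h)=\int g(\lambda)e(\lambda x)\,d\lambda$. The jump of $g$ at $\lambda_j$ is $\theta'(u_0)\Delta_j$. Two integrations by parts give
$$2\pi ix\,\Gamma(s,s-h)=\theta'(u_0)\sum_j\{\Delta_je(\lambda_jx)-\bar\Delta_je(-\lambda_jx)\}+O(1/h).$$
Finally, $x/h=\theta'(u_0)+O(w)$ and $\lambda_jx=\int_{s-h}^s\phi_j(y/T)\,dy=\Phi_3^{P_j}(s,h)+O(Lw^\beta)$. ∎

For a fixed edge $j$, let $Z_{b,\nu}(P)=\operatorname{Av}_b[G_j\,e(-\Phi_\nu^P)]$. The next lemma says that these averages are all small when $P$ is far from the edge, and that one of them is large when $P$ is close to it.

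**Lemma A.5.** *There are $0<c_1\le1\le C_1$, depending only on $m$, such that for $\Lambda=\Lambda_j(P)\le2r_0$ and every $D$,*
$$c_1\frac{\|\Delta_j\|_D^2}B-2\pi B\Lambda\ \le\ \max_{b,\nu}\|Z_{b,\nu}(P)\|_D\ \le\ C_1B\Big(\Lambda^{-1/(2m+2)}+\frac1n\Big).$$

The condition $\Lambda\le2r_0$ is used only through (A.2), to keep derivatives of phase differences below $1/2$. Thus (3.3) is not circular.

*Proof. Upper bound.* We may assume $\Lambda\ge1$. Fix $s$. The polynomial $h\mapsto P_j(s)-P_j(s-h)$ changes sign at most $m$ times. Hence $[1,L]$ splits into at most $m+1$ intervals on which $G_j$ is a combination of the $e(\Phi_{\nu'}^{P_j})$ with constant coefficients of total norm at most $B$.

Apply Lemma A.3(i) to $q=\Phi_{\nu'}^{P_j}(s,\cdot)-\Phi_\nu^P(s,\cdot)$, for which $\lambda\ge|q'(0)|=|P(s)-P_j(s)|$. If $L|P(s)-P_j(s)|>\Lambda^{1/2}$, the average over $h$ has norm at most $(m+1)C_mB\Lambda^{-1/(2m+2)}$. By Remez's inequality on $J_L$, there are at most $16mn\Lambda^{-1/(2m)}+m$ other values of $s$. Each of them contributes at most $B/n$ to $Z_{b,\nu}(P)$.

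*Lower bound.* Since $|\Phi^P_\nu-\Phi_\nu^{P_j}|\le\Lambda$, it suffices to treat $P=P_j$. In Model II, $Z_{b,3}=\Delta_j$ and $\|\Delta_j\|_D\le B$, which gives the claim.

In Model I, $P_j'$ either vanishes identically or has at most $m-1$ zeros. So $P_j$ is monotone on one of the $m$ blocks, say block $b$. There,
$$G_j=Ee(\Phi_1^{P_j})+Fe(\Phi_2^{P_j}),\qquad E+F=\Delta_j,\quad\|E\|+\|F\|\le B,$$
with constant $E$ and $F$. Put $q=\Phi_2^{P_j}-\Phi_1^{P_j}$ and $\zeta=\operatorname{Av}_be(q)$. Lemma A.3(ii), applied for each $s$ with $z=\zeta$, gives
$$|1-\zeta|^2\le\operatorname{Av}_b|e(q)-1|^2\le C_m\operatorname{Av}_b|e(q)-\zeta|^2=C_m(1-|\zeta|^2).$$
Moreover, $\operatorname{Av}_b\|G_j\|_D^2=\|E+\zeta F\|_D^2+(1-|\zeta|^2)\|F\|_D^2$. It follows that
$$\|\Delta_j\|_D^2\le2\|E+\zeta F\|_D^2+2|1-\zeta|^2\|F\|_D^2\le2C_m\operatorname{Av}_b\|G_j\|_D^2 .$$
On the other hand,
$$\operatorname{Av}_b\|G_j\|_D^2=\langle Z_{b,1},E\rangle_D+\langle Z_{b,2},F\rangle_D\le B\max_\nu\|Z_{b,\nu}\|_D .$$
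Take $c_1=1/(2C_m)$. ∎

### A.4. Proof of Theorem 3.1

**Step 1: a single event.** Every polynomial examined by the algorithm is determined by $t$, a starting grid point and at most $\log_2T$ elements of $\mathcal N$. This deterministic list does not depend on $D$. For large $T$ it gives rise to at most $T^{a_0}$ kernels (3.1), where $a_0=2+\log_2|\mathcal N|$.

The weight matrix in (3.1) has $nL$ nonzero entries, each of modulus at most $2\pi/n$, with at most $L$ in any row or column. Its real and imaginary parts thus have Frobenius norm at most $2\pi/\sqrt\ell$ and operator norm at most $2\pi/\ell$. Apply Lemma A.2 with $r=(a_0+1)\log T$, together with the bound $\mathbb P(\|Z\|>3\|Z\|_r)\le3^{-r}$. For $M=M(m,V,\kappa)$ large enough, with probability at least $1-1/T$,
$$\|S_{b,\nu}(P)-\mathbb ES_{b,\nu}(P)\|\le\rho/8\tag{A.3}$$
for all kernels on the list. We work on this event and fix $t$ and $D$.

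**Step 2: the scan.** At $L=L_0$ we have $L_0w=O(1/\log T)$. Hence $G_j=\Delta_je(h\phi_j(u_0))+O(1/\log T)$. Let $K_0(x)=L_0^{-1}\sum_{h=1}^{L_0}e(hx)$. Then
$$|K_0(x)|\le\min\Big\{1,\frac1{2L_0\operatorname{dist}(x,\mathbb Z)}\Big\},\qquad|K_0(x)-1|\le2\pi L_0|x| .$$
Let $\omega$ be a grid point and $\phi_j(u_0)$ an edge nearest to it. All other edges, and all reflected edges $-\phi_{j'}(u_0)$, are at distance at least $\delta/2$ from $\omega$ modulo 1. They contribute $O(1/(L_0\delta))$. Since $12V\eta_0\le\rho/16$, Lemma A.4 and (A.3) give
$$\Big|\,Q_{L_0,D}(\omega)-\|\Delta_j\|_D\,|K_0(\phi_j(u_0)-\omega)|\,\Big|\le\rho/4\le\kappa/4 .$$
If $p=1$, the same argument gives $Q_{L_0,D}\le\kappa/4$, and nothing is reported.

If $\|\Delta_j\|_D\ge\kappa$, the grid point nearest to $\phi_j(u_0)$ has $|K_0|\ge0.95$ and is marked. Conversely, a marked $\omega$ satisfies
$$\|\Delta_j\|_D\ge\kappa/4,\qquad|\omega-\phi_j(u_0)|\le2B/(\kappa L_0).$$
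In particular $\Lambda_j(\omega)\le2B/\kappa+1\le C_0$. Since $\delta>4C_0/L_0$, the algorithm keeps exactly one point for each edge that has a marked point. This proves (i).

**Step 3: refinement.** Consider a kept point and its edge $j$. We show by induction that
$$\sup_{J_L}|\hat P_L-P_j|\le C_0/L\qquad\text{for all scales }L\le L^*.\tag{A.4}$$
Step 2 gives this at $L_0$. Suppose it holds at $L/2$. Chebyshev's inequality gives $\sup_{J_L}|\hat P_{L/2}-P_j|\le r_0/L$. So every candidate $P$ at scale $L$ has $\Lambda_j(P)\le2r_0$, and at least one has $\Lambda_j(P)\le\rho/(16\pi B)$.

Insert Lemma A.4 into $\mathbb ES_{b,\nu}(P)$. The number $\pm\phi_{j'}(s/T)-\phi_j(s/T)$ is at distance at least $\delta$ from $\mathbb Z$, unless the sign is $+$ and $j'=j$. By (A.2), every term other than $G_j$ therefore has a phase whose $h$-derivative stays at distance at least $\delta/2$ from $\mathbb Z$. For each such term and each $s$, split $[1,L]$ into boundedly many intervals on which the coefficient is constant and this derivative is monotone. By Kusmin–Landau these terms contribute $O(1/(L\delta))$. Together with (A.3), this gives
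$$\|S_{b,\nu}(P)-Z_{b,\nu}(P)\|\le\rho/8+12V\eta_0+O(\vartheta)\le\rho/4\tag{A.5}$$
for every candidate.

Since $\|\Delta_j\|_D\ge\kappa/4$, Lemma A.5 shows that the closest candidate has $\max\|Z_{b,\nu}\|_D\ge7\rho/8$. Using (A.5) twice, the maximizer $\hat P_L$ has $\max\|Z_{b,\nu}\|_D\ge3\rho/8$. For large $T$ we have $C_1B/n\le\rho/8$. The upper bound of Lemma A.5 then forces
$$C_1B\,\Lambda_j(\hat P_L)^{-1/(2m+2)}\ge\rho/4 .$$
This means $\Lambda_j(\hat P_L)\le C_0$, which proves (A.4).

**Step 4: the remaining scales.** Let $L_1>L^*/2$ be the largest scale not exceeding $L^*$. Since $P_j(t)=\phi_j(t/T)$, the error at $t$ at this scale is at most $C_0/L_1$. Each later scale $L$ changes the value at $t$ by at most $r_0/L$. The final error is thus at most $(C_0+r_0)/L_1\le2(C_0+r_0)/L^*$. Enlarging $C$ proves (ii). ∎

### A.5. Proofs of the Results in Section 4

We use the following Gaussian instances of Model I, with $A_{t,T}=A(t/T,\cdot)$. Given a curve $\phi$ and complex unit vectors $a(u)\perp\psi_1$, let
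$$A(u,\omega)=\psi_1\otimes\psi_1+\mathbf 1\{\phi(u)<\omega<\phi(u)+\delta\}\,\psi_1\otimes a(u),\qquad\omega\ge0 .$$
The supremum norm plus the total variation is $\sqrt2+4\le V$. The edges are $\phi$ and $\phi+\delta$, and both jumps have norm 1. Write $\mathcal B_s=(\phi(s/T),\phi(s/T)+\delta)$. The data equal $\psi_1$ times a scalar Gaussian series with covariance matrix
$$\Sigma(s,s')=\mathbf 1\{s=s'\}+2\operatorname{Re}\Big[\big\langle a(s/T),a(s'/T)\big\rangle\int_{\mathcal B_s\cap\mathcal B_{s'}}e(\omega(s-s'))\,d\omega\Big],\tag{A.6}$$
and $\Sigma\succeq I$. Let $\phi^0(u)=(1+u)/8$. The width conditions hold whenever $|\phi-\phi^0|\le1/40$.

**Proof of Theorem 4.1.** Put $N=8T\delta$ and $\epsilon=\alpha/N$, with $\alpha>0$ small. Write $\hat\mu(h)=\int e(\xi h)\,d\mu(\xi)$, and identify densities with measures. Take a real Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and let
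$$z(\xi)=Nk(N(\xi-\epsilon))-Nk(N\xi).$$
Then $\hat z(h)=e(\epsilon h)-1$ for $|h|\le N$. The positive and negative parts $z_\pm$ have a common integral $v\le\alpha\|k'\|_1$. With $\mathsf d_0$ the unit mass at zero, define probability measures
$$\mu_0=\frac{\mathsf d_0+z_+}{1+v},\qquad\mu_1=\frac{\mathsf d_0+z_-(\cdot+\epsilon)}{1+v}.$$
For $|h|\le N$ we have $1+\hat z_+(h)=e(\epsilon h)+\hat z_-(h)$, that is,
$$\hat\mu_0(h)=e(\epsilon h)\,\hat\mu_1(h).\tag{A.7}$$

For $l=0,1$, embed $L^2(\mu_l)$ isometrically in the complexification of $\psi_1^\perp$, and let $a_l(u)$ be the image of $\xi\mapsto e(Tu\xi)$. Then
$$\langle a_l(s/T),a_l(s'/T)\rangle=\hat\mu_l(s-s'),\qquad\|a_l(u)-a_l(u')\|\le2\sqrt v .$$
For small $\alpha$, condition (2.1) holds, and the models $(\phi^0,a_0)$ and $(\phi^0+\epsilon,a_1)$ belong to $\mathcal C^{\rm I}$.

If $|s-s'|\ge N$, the intersection in (A.6) is empty in both models. Otherwise, shifting the band by $\epsilon$ multiplies the integral by $e(\epsilon(s-s'))$, and (A.7) shows that the two covariances agree. The two Gaussian distributions therefore coincide. ∎

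**Proofs of Theorem 4.2 and Proposition 4.3.** The upper bounds follow from Theorem 3.1, because the loss is at most 1 and $1/T\le1/(T\delta)$. Theorem 4.1 and the triangle inequality give $\mathcal R(\mathcal C^{\rm I})\ge c/(T\delta)$.

For the other lower bounds we use Fano's inequality in the form [24, Theorem 2.5]. Suppose hypotheses $0,1,\dots,H$ are pairwise at distance at least $2d$, and each has Kullback–Leibler divergence at most $(\log H)/10$ from hypothesis 0. Then, for large $H$, the minimax risk is at least $d/2$. For centered Gaussian distributions with covariances $\Sigma_k,\Sigma_0\succeq I$, the sum of the two directed divergences is
$$\tfrac12\operatorname{tr}\big[(\Sigma_k-\Sigma_0)\Sigma_0^{-1}(\Sigma_k-\Sigma_0)\Sigma_k^{-1}\big]\le\tfrac12\|\Sigma_k-\Sigma_0\|_F^2 .$$

Take a smooth $\chi$ supported in $(0,1)$ with $\int\chi=0$ and $\max|\chi|=1$. For $w\in(0,1)$ and a small constant $\alpha$, put
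$$\epsilon=\alpha w^\beta,\qquad\chi_0=0,\qquad\chi_k(u)=\epsilon\chi(u/w-k+1),\quad1\le k\le H=\lfloor1/w\rfloor .$$
Our choices of $w$ will satisfy $Tw\to\infty$ and $\log H\ge c\log T$. In particular, $\max_t|\chi_k(t/T)-\chi_{k'}(t/T)|\ge\epsilon/2$ for $k\ne k'$ and large $T$.

*Model I.* Take $a=\psi_2$ and $\phi=\phi^0+\chi_k$. For small $\alpha$ these models lie in $\mathcal C^{\rm I}$, have constant $A_j$, and satisfy $\phi'\ge1/16$. By (A.6), with $h=s-s'$,
$$|\Sigma_k(s,s')-\Sigma_0(s,s')|\le C\min(\epsilon,1/|h|).\tag{A.8}$$
The difference vanishes unless $s/T$ or $s'/T$ lies in $[(k-1)w,kw]$. It also vanishes for $|h|\ge N$, where $N=16T\delta$. Summing over the entries gives
$$\|\Sigma_k-\Sigma_0\|_F^2\le C\,Tw\min(\epsilon,N\epsilon^2).\tag{A.9}$$
The right side is at most $C\alpha\log T$ for each of the choices
$$w=(\log T/T)^{1/(\beta+1)}\qquad\text{and}\qquad w=(\log T/(TN))^{1/(2\beta+1)} .$$
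For small $\alpha$, Fano's inequality gives the lower bounds $c\epsilon_T$ and $c(\log T/(TN))^{\beta/(2\beta+1)}$. Since
$$\Big(\frac{\log T}{T^2\delta}\Big)^{\beta/(2\beta+1)}=\epsilon_T\,(T\delta\epsilon_T)^{-\beta/(2\beta+1)},$$
this proves Proposition 4.3(i) and completes Theorem 4.2 for Model I.

*Independent blocks.* Here the entries of $\Sigma_k$ between different blocks are set to zero. The matrices still dominate $I$, and (A.9) holds with $N$ equal to the maximal block length. The second choice of $w$ proves Proposition 4.3(ii).

*Model II.* Take $g=\mathbf 1_{[-1/4,1/4]}\,\psi_1\otimes\psi_1$, standard white noise in the direction $\psi_1$, and $\theta(u)=u+\int_0^u\chi_k$. For small $\alpha$ these models lie in $\mathcal C^{\rm II}$, with the single edge $(1+\chi_k)/4$. Their scalar covariances are
$$\mathbf 1\{s=s'\}+r(x),\qquad r(x)=\frac{\sin(\pi x/2)}{\pi x},\qquad x=T\{\theta(s/T)-\theta(s'/T)\}.$$
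We have $|x-h|\le\epsilon|h|$ and $|r(x)|+|r'(x)|\le C/(1+|x|)$, so (A.8) holds. Since $\int\chi=0$, we have $x=h$ unless $s/T$ or $s'/T$ lies in $[(k-1)w,kw]$. Hence $\|\Sigma_k-\Sigma_0\|_F^2\le CTw\epsilon$, and the first choice of $w$ gives $\mathcal R(\mathcal C^{\rm II})\ge c\epsilon_T$. ∎
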